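\documentclass[11pt,reqno]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Assumption}{Assumption}[section]
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Oc{\mathcal{O}}
\def\Kc{\mathcal{K}}
\def\Pc{\mathcal{P}}
\def\eps{\varepsilon}

\title{Boundary Regularity of Optimal Equilibria for Time-inconsistent Stopping of Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent stops a $d$-dimensional Brownian motion with drift. The discount function is smooth, has a strictly decreasing discount rate, and obeys a third-derivative bound; hyperbolic and pseudo-exponential discounting are included. We study the shape of the smallest equilibrium, which is optimal, in the region where the bounded payoff is smooth, positive, and nondegenerate. For $d=2$, its boundary is $C^\infty$ and has no singular points. For $d=3$, singular points are isolated. In general they form a set of Hausdorff dimension at most $d-3$, and this bound is attained for every $d\ge3$. These conclusions fail under exponential discounting. They follow from a stability inequality, which expresses that no group of the agent's selves can agree to wait longer.
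\end{abstract}

\section{Introduction}
A time-inconsistent stopping problem usually has many equilibria, and Strotz \cite{Strotz} asks the agent to choose the best one. Under decreasing impatience this choice can be made. Huang and Zhou \cite{HZ19,HZ20} showed, in discrete time and for one-dimensional diffusions, that the smallest equilibrium dominates all others at every state. Huang and Wang \cite{HW} treated higher dimensions by means of probabilistic potential theory.

In higher dimensions, however, little is known about the set that the agent is told to use. It is obtained from an intersection of finely closed sets. As stressed in \cite{HW}, thin boundary points, such as the tip of a Lebesgue thorn, can prevent an equilibrium from being closed. Sets that differ too much from their closures are excluded there by assumption. This leaves a basic question: {\it can the optimal equilibrium itself have a pathological shape?}

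The time-consistent theory suggests that it can. A classical stopping region is the contact set of an obstacle problem. Even for smooth planar data, such a set can have cusps, pinches, and a Cantor set of singular points \cite{Schaeffer}. Smoothness of the whole boundary is available under structural conditions on the payoff, or for generic data.

We show that time inconsistency removes most of these singularities. Let the state be a Brownian motion with constant drift and nondegenerate constant covariance. Let the discount function satisfy Assumption~\ref{asm:delta}, a smooth and strict form of decreasing impatience. Let $R_\star$ be the smallest equilibrium for a bounded continuous payoff $f\ge0$. Our main result, Theorem~\ref{thm:main}, concerns the region where $f$ is smooth, positive, and nondegenerate (Assumption~\ref{asm:f}). It states that in this region:
\begin{itemize}
\item if $d=2$, then $R_\star$ is closed and its boundary is $C^\infty$ at every point;
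\item if $d=3$, then $R_\star$ is closed and its boundary is $C^\infty$ off a locally finite set;
\item if $d\ge3$, then the singular points of $R_\star$ have Hausdorff dimension at most $d-3$.
\end{itemize}
No convexity, monotonicity, or genericity is assumed. Proposition~\ref{prop:eg} shows that the bound $d-3$ is attained. For $d\ge4$ we do not claim that $R_\star$ is closed.

The mechanism is as follows. If the selves in a thin part of the stopping region agree to wait, they bear a cost. By decreasing impatience, the selves outside that part gain. This gain flows back to the first group, because the process may leave the thin part before it stops. When the returned gain exceeds the cost, a smaller equilibrium exists. Proposition~\ref{prop:stable} turns this into a {\it stability inequality}, $\int\sigma^2\le C\int_{R_\star}\sigma$, valid for a convex class of test functions $\sigma$.

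We use the inequality twice. A first choice of $\sigma$ removes thorns and needles, up to a set of dimension less than $d-3$. The remaining singular points are {\it pinch points}, where the continuation region touches itself from two sides. We prove that $R_\star$ has at most quadratic thickness at a pinch point, and that its rescaled thickness converges along subsequences to a quadratic form on the tangent hyperplane. A second choice of $\sigma$ forces this form to have rank at least two. In the plane that is impossible.

\subsection{Related Recent Developments}
We use the equilibrium concept of Huang and Nguyen-Huu \cite{HN}. Its relation to weak and strong equilibria is studied in \cite{BZZ} for Markov chains and in \cite{BWZ} for one-dimensional diffusions, where smooth fit is also proved. Jin and Yang \cite{JY} construct a largest ``approachable'' stopping time for general preferences. The preliminary construction in Section~\ref{sec:smallest} is in the spirit of \cite{HZ20,HW,JY}. Wang and Zhou \cite{WZ} construct weak equilibria for multi-dimensional diffusions on a finite horizon, by a method that needs no information on the boundary. The first identity in \eqref{rep}, and the contraction argument in Proposition~\ref{prop:pde}, appear in their paper. We know of no earlier theorem on the boundary regularity of multi-dimensional optimal equilibria.

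For classical stopping problems, see \cite{DP} on smooth fit and \cite{LS} on exercise boundaries of multi-asset options. From the theory of the obstacle problem we use the results of Caffarelli \cite{Caf77,Caf98} and the monotonicity formulas of Weiss \cite{Weiss} and Monneau \cite{Monneau}. The fine structure of its singular set is studied in \cite{FS}, and generic regularity in \cite{Monneau,FROS}. The idea behind our test functions in Section~\ref{sec:pinch} comes from Franceschini and Savin \cite{FrSa}, who exclude frequencies in $(2,3)$ for the thin obstacle problem using only sign conditions. We need a quantitative version for a coupled system.

\subsection{Organization of the Paper}
Section~\ref{sec:setup} constructs $R_\star$ and derives its equations. Section~\ref{sec:stable} proves the stability inequality. Section~\ref{sec:reg} analyzes boundary points and proves the main result. Section~\ref{sec:eg} gives the example that shows sharpness. Two proofs based on the classical obstacle problem are placed in the appendices.

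\section{The Setup and Preliminaries}\label{sec:setup}
Let $d\ge2$, and let $X$ be a Brownian motion in $\R^d$ with constant drift and nondegenerate covariance. After a linear change of coordinates, its generator is $L=\Delta+2b\cdot\nabla$. The payoff $f:\R^d\to[0,\infty)$ is bounded and continuous. Payoffs at time $\infty$ are zero, and $\|\cdot\|$ is the supremum norm.

\begin{Assumption}\label{asm:delta}
The discount function $\delta:[0,\infty)\to(0,1]$ has bounded derivatives of all orders, $\delta(0)=1$, and $\delta(\infty)=0$. For some $C_\delta>0$,
\[
(\log\delta)''>0,\qquad(\log\delta)'''\ge-C_\delta(\log\delta)''.
\]
\end{Assumption}

This holds for $\delta(t)=(1+\beta t)^{-a}$ with $a,\beta>0$. It also holds for any mixture of at least two exponentials whose rates lie in a compact subset of $(0,\infty)$. Set
\[
\lambda:=-\delta'(0),\quad K:=\lambda+C_\delta,\quad\gamma:=\delta'+\lambda\delta,\quad\eta:=\gamma'+K\gamma.
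\]
With $k:=\lambda+\delta'/\delta$, we have $\gamma/\delta=k$ and $\eta/\delta=k'+k^2+C_\delta k$. Both ratios are nonnegative and nondecreasing. Also $k(0)=0$ and $k<\lambda$. Since $\log\delta$ is convex, it follows that
\begin{equation}\label{DI}
\phi(s+t)\ge\phi(s)\delta(t)\ \text{ for }\phi\in\{\delta,\gamma,\eta\},\qquad\|\gamma\|<\lambda,\qquad\eta\ge k'(0)\delta.
\end{equation}

Wherever $f$ is $C^2$, put $h:=\lambda f-Lf$. Our results are local, and hold on any open set $\Oc$ of the following kind.

\begin{Assumption}\label{asm:f}
On $\Oc$, the payoff $f$ is $C^\infty$, $f>0$, and $|h|+|\nabla h|>0$.
\end{Assumption}

\subsection{The Smallest Equilibrium}\label{sec:smallest}
For a Borel set $R$, let $\rho_R:=\inf\{t>0:X_t\in R\}$ and $J(x,R):=\E^x[\delta(\rho_R)f(X_{\rho_R})]$.

\begin{Definition}[\cite{HN,HW}]
A Borel set $R$ is an equilibrium if $J(\cdot,R)\ge f$ off $R$ and $J(\cdot,R)\le f$ on $R$. It is optimal if, in addition, $f\vee J(\cdot,R)\ge f\vee J(\cdot,T)$ for every equilibrium $T$.
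\end{Definition}

Recall that $x$ is regular to $R$ if $\rho_R=0$ $\P^x$-a.s., and that $R$ is finely closed if it contains all such points. The fine closure of an equilibrium is an equilibrium with the same values \cite[Proposition 3.1]{HW}.

For a finely open Borel set $D$, let $\tau_D:=\inf\{t\ge0:X_t\notin D\}$. Define $V_D$, $g_D$, and $\chi_D$ as $\E^x[\phi(\tau_D)f(X_{\tau_D})]$ with $\phi=\delta$, $\gamma$, and $\eta$, respectively. These functions are Borel, as in \cite[Proposition 2.1]{HW}. Write
\[
G^\kappa_D\varphi(x):=\E^x\int_0^{\tau_D}e^{-\kappa t}\varphi(X_t)\,dt,\qquad H^\kappa_D\varphi(x):=\E^x[e^{-\kappa\tau_D}\varphi(X_{\tau_D})],
\]
and $G^\kappa:=G^\kappa_{\R^d}$. We have $\delta(t)=e^{-\lambda t}+\int_0^te^{-\lambda s}\gamma(t-s)\,ds$ and $\gamma(t)=\int_0^te^{-Ks}\eta(t-s)\,ds$. The Markov property therefore gives
\begin{equation}\label{rep}
V_D=H^\lambda_Df+G^\lambda_Dg_D,\qquad g_D=G^K_D\chi_D.
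\end{equation}
If $D\subseteq D'$ and $m:=\|(f-V_{D'})^+\|$, then \eqref{DI} and the strong Markov property at $\tau_D$ give
\begin{equation}\label{mono}
V_{D'}\ge V_D-m,\qquad g_{D'}\ge g_D-m\|\gamma\|,\qquad\chi_{D'}\ge\chi_D-m\|\eta\|.
\end{equation}
We call $D$ {\it sustainable} if $V_D\ge f$. The complement of a finely closed equilibrium is sustainable.

\begin{Lemma}\label{lem:patch}
Let $D=\bigcup_nD_n$ be a countable union of finely open Borel sets. Let $Y$ be bounded, adapted, and continuous on $[0,\infty]$. For a stopping time $S$, put $S_n:=\inf\{t\ge S:X_t\notin D_n\}$. Suppose that, for all $S$ and $n$,
\[
\E^x[Y_{S_n}\mid\mathcal F_S]\ge Y_S\quad\text{on }\Big\{S<\infty,\ X_S\in D_n\setminus\bigcup_{j<n}D_j\Big\}.
\]
Then $\E^x[Y_{\tau_D}]\ge\E^x[Y_0]$.
\end{Lemma}

\begin{proof}
The stopping times $S\le\tau_D$ with $\E^x[Y_S]\ge\E^x[Y_0]$ form a family closed under increasing limits. It has an a.s.\ maximal element $S$: take an increasing sequence in which each term nearly minimizes $\E^x[e^{-S}]$ among the members above the previous term. Replace $S$ by $S_n$ on the $n$th event above, intersected with $\{S<\tau_D\}$. The result is again in the family, and is strictly larger than $S$ on $\{S<\tau_D\}$. Hence $S=\tau_D$ a.s.
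\end{proof}

\begin{Proposition}\label{prop:exist}
There is a largest sustainable set $D_\star$. Its complement $R_\star$ is an optimal equilibrium and is contained in the fine closure of every equilibrium. Every point of $R_\star$ is regular to $R_\star$.
\end{Proposition}

\begin{proof}
By \eqref{DI} and Lemma~\ref{lem:patch} with $Y_t=\delta(t)f(X_t)$, countable unions of sustainable sets are sustainable. So $\int\E^x[e^{-\tau_D}]e^{-|x|^2}dx$ attains its minimum over sustainable sets at some $D_0$. Put $R_0:=D_0^c$.

If $D$ is sustainable, then $\tau_{D\cup D_0}=\tau_{D_0}$ $\P^x$-a.s.\ for a.e.\ $x$. Apply this at time $t$ and let $t\downarrow0$. This gives $\rho_{D^c}\le\rho_{R_0}$ $\P^x$-a.s.\ for every $x$. Thus the set $R_\star$ of points regular to $R_0$ is disjoint from every sustainable set.

The set $R_0\setminus R_\star$ is polar, so $\tau_{D_\star}=\rho_{R_\star}=\rho_{R_0}$ a.s., where $D_\star:=R_\star^c$. By \eqref{DI},
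\[
V_{D_\star}(x)\ge\limsup_{t\downarrow0}\delta(t)\E^x[V_{D_0}(X_t)]\ge f(x).
\]
Hence $D_\star$ is sustainable and $R_\star$ is an equilibrium. Optimality follows from \eqref{mono} with $m=0$.
\end{proof}

We call $R_\star$ the {\it smallest equilibrium}. Until the end of Section~\ref{sec:reg}, we write $D$, $R$, $V$, $g$, $\chi$ for $D_\star$, $R_\star$, $V_{D_\star}$, $g_{D_\star}$, $\chi_{D_\star}$.

\subsection{Reduction to an Obstacle Problem}

\begin{Lemma}\label{lem:compare}
Let $\Omega$ be open and $D':=D\cup\Omega$. Let $\sigma\ge0$ be bounded and Borel. Let $U\ge V$ be bounded and continuous, with $U=V$ off $\Omega$ and $U\le H^\lambda_\Omega U+G^\lambda_\Omega(g+\sigma)$ on $\Omega$. Then
\[
f\le U\le V_{D'}+G^\lambda_{D'}(g+\sigma-g_{D'}).
\]
\end{Lemma}

\begin{proof}
On $D\setminus\Omega$, \eqref{rep} gives $U=V\le H^\lambda_DU+G^\lambda_D(g+\sigma)$. Apply Lemma~\ref{lem:patch} with $D_1=\Omega$, $D_2=D$, and $Y_t=e^{-\lambda t}U(X_t)+\int_0^te^{-\lambda s}(g+\sigma)(X_s)\,ds$. Since $U=f$ off $D'$, we get $U\le H^\lambda_{D'}f+G^\lambda_{D'}(g+\sigma)$. Now use \eqref{rep} for $D'$.
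\end{proof}

\begin{Proposition}\label{prop:pde}
\begin{itemize}
\item[(i)] $V$ is continuous. On any open set where $f$ is $C^2$, we have $V\in W^{2,p}_{loc}$ for all $p<\infty$, $(\lambda-L)V=g+h1_R$ a.e., and $h\ge0$ a.e.\ on $R$.
\item[(ii)] $g\in H^1_{loc}$, and $g$ is at every point the limit of its averages over small balls. Moreover $(K-L)g=\chi-\nu$, where $\nu\ge0$ is a Radon measure supported in $\overline R\subseteq\{V=f\}$. Also $\chi\ge k'(0)f$, and $R=\{g=0\}$ within $\{f>0\}$.
\item[(iii)] $h>0$ on $R\cap\Oc$.
\end{itemize}
\end{Proposition}

\begin{proof}
(i) Consider the classical stopping problem
\begin{equation}\label{classical}
U(x):=\sup_\tau\E^x\Big[\int_0^\tau e^{-\lambda t}g(X_t)\,dt+e^{-\lambda\tau}f(X_\tau)\Big].
\end{equation}
By the standard theory \cite{BL}, $U$ is continuous and the exit time from $\Omega:=\{U>f\}$ is optimal. Where $f$ is $C^2$, $U\in W^{2,p}_{loc}$ and $\mu:=(\lambda-L)U-g$ is nonnegative and locally bounded.

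By \eqref{rep}, $U\ge V$. Lemma~\ref{lem:compare} with $\sigma=0$, together with \eqref{mono}, shows that $m:=\|(f-V_{D'})^+\|$ satisfies $m\le m\|\gamma\|/\lambda$. So $m=0$, and $D'$ is sustainable. Hence $D'=D$, and the lemma gives $U=V$.

Let $B$ be a small ball around $x\in D$ on which $f$ is $C^2$. By \eqref{rep} and It\^o's formula,
\[
\E^x\int_0^{t\wedge\tau_D\wedge\tau_B}e^{-\lambda s}\mu(X_s)\,ds=0.
\]
Dividing by $t$ and letting $t\downarrow0$ gives $\mu(x)=0$ if $x$ is a Lebesgue point of $\mu$. On $R$ we have $V=f$ and $g=0$, so $\mu=h$ a.e.\ there.

(ii) By \eqref{rep}, $g=G^K\chi-P$ with $P:=H^K_DG^K\chi$. Since $\tau_D=\rho_R$, the bounded function $P$ is $K$-excessive and $K$-harmonic off $\overline R$. This gives the claims on $g$ and $\nu:=(K-L)P$. The last two claims follow from \eqref{DI} and \eqref{rep}.

(iii) Suppose $x\in R\cap\Oc$ and $h(x)\le0$. By Assumption~\ref{asm:f}, $x$ lies on the boundary of a ball contained in $\{h<0\}$. By (i), $R$ has measure zero in this ball, so $(\lambda-L)(V-f)=g-h>0$ there. Hopf's lemma gives $\nabla(V-f)(x)\ne0$. This is impossible at a minimum point of the $C^1$ function $V-f$.
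\end{proof}

\section{A Stability Inequality}\label{sec:stable}
Fix a ball $B$ with $\overline B\subset\Oc$, so small that
\begin{equation}\label{small}
\lambda^{-1}\|\gamma\|+K^{-1}\|\eta\|\,\|G^\lambda1_B\|<1.
\end{equation}

\subsection{Derivation from Minimality}
In this subsection all integrals carry the weight $e^{2b\cdot x}$, for which $L$ is symmetric. Let $a(v,w):=\int_B(\nabla v\cdot\nabla w+Kvw)$, and define
\[
\Kc:=\{\sigma\in H^1_0(B):\ \sigma\ge0,\ (K-L)\sigma\le\nu\text{ in }B\}.
\]
Note that $\nu\in H^{-1}(B)$, by Proposition~\ref{prop:pde}(ii).

\begin{Lemma}\label{lem:ideal}
Let $\mathcal H$ be either $H^1_0(\Omega)$ for an open set $\Omega\subseteq B$, or the space of functions in $H^1_0(B)$ that vanish a.e.\ on a given Borel set. Let $0\le\nu'\le\nu$. If $v\in\mathcal H$ satisfies $a(v,w)=\int w\,d\nu'$ for all $w\in\mathcal H$, then $v\in\Kc$.
\end{Lemma}

\begin{proof}
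Taking $w=v^-$ gives $v\ge0$. For $0\le\varphi\in C_c^\infty(B)$, take $w=\min(\varphi,nv)$. Discard the nonnegative term $n\int_{\{nv\le\varphi\}}|\nabla v|^2$ and let $n\to\infty$. This gives $a(v,\varphi)\le\int\varphi\,d\nu$.
\end{proof}

\begin{Proposition}\label{prop:stable}
Let $C_0:=\sup_B|h|$. Then
\begin{equation}\label{S}
\int_B\sigma^2\le2C_0\int_{R\cap B}\sigma\qquad\forall\sigma\in\Kc.
\end{equation}
\end{Proposition}

\begin{proof}
{\it Step 1: The most unstable direction.} Every $\sigma\in\Kc$ satisfies $a(\sigma,\sigma)\le\int\sigma\,d\nu$. By the maximum principle it also satisfies $\sigma\le P$, with $P$ as in the proof of Proposition~\ref{prop:pde}. So $\Kc$ is uniformly bounded and compact in $L^2$. Let $\sigma$ maximize
\[
\Phi(\sigma):=\int_B\big(\tfrac12\sigma^2-C_0\sigma1_R\big)
\]
over $\Kc$. It suffices to show that $\sigma=0$.

Put $q:=\sigma-C_01_R$. Let $\phi\in H^1_0(B)\cap W^{2,p}(B)$, $p>d$, solve the obstacle problem
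\[
\min\{(K-L)\phi-q,\ \phi\}=0\quad\text{in }B.
\]
Extend $\phi$ by zero, and let $\Omega:=\{\phi>0\}$. Let $\sigma'\in H^1_0(\Omega)$ solve $(K-L)\sigma'=\nu$ in $\Omega$. Then $\sigma'\in\Kc$ by Lemma~\ref{lem:ideal}, and
\[
\int q\sigma\le a(\phi,\sigma)\le\int\phi\,d\nu=a(\sigma',\phi)=\int q\sigma'.
\]
Since $\Phi(\sigma')=\Phi(\sigma)+\int q(\sigma'-\sigma)+\frac12\int(\sigma'-\sigma)^2$, maximality forces $\sigma=\sigma'$. By \cite[Theorem 4.3.1]{FOT}, we may therefore use the version $\sigma=P-H^K_\Omega P$. With this version,
\begin{equation}\label{gsigma}
g+\sigma=G^K_\Omega\chi+H^K_\Omega g\quad\text{on }\R^d.
\end{equation}

{\it Step 2: The set $D':=D\cup\Omega$ is sustainable.} Let $m:=\|(f-V_{D'})^+\|$. By \eqref{rep}, $g_{D'}=G^K_\Omega\chi_{D'}+H^K_\Omega g_{D'}$. Subtract this from \eqref{gsigma} and use \eqref{mono}:
\[
g+\sigma-g_{D'}\le m\big(K^{-1}\|\eta\|1_B+\|\gamma\|\big).
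\]
In $\Omega$, the function $U:=V+\phi$ satisfies
\[
(\lambda-L)U=g+h1_R+q-(K-\lambda)\phi\le g+\sigma.
\]
So Lemma~\ref{lem:compare} applies, and it bounds $m$ by $m$ times the left side of \eqref{small}. Hence $m=0$.

As $D$ is the largest sustainable set, $\Omega\subseteq D$. The open set $\Omega$ is then disjoint from $\overline R$. Thus $\nu(\Omega)=0$, and $\sigma=\sigma'=0$.
\end{proof}

We now remove the drift. Multiply $V-f$, $g$, $h$, $\chi$, $\nu$, and the members of $\Kc$ by $e^{b\cdot x}$, and add $|b|^2$ to $\lambda$ and $K$. Call the first of these functions $u$, and keep the other names. With $Z:=\{u=0\}$, we have in $B$
\begin{equation}\label{system}
\begin{gathered}
u\ge0,\qquad\Delta u=F1_D,\qquad F:=h-g+\lambda u,\\
\Delta g=Kg-\chi+\nu,\qquad0<c\le\chi\le C,\qquad R=\{g=0\}\subseteq Z,\qquad\operatorname{supp}\nu\subseteq Z.
\end{gathered}
\end{equation}
From now on $L=\Delta$, integrals are unweighted, and \eqref{S} holds with another constant.

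\subsection{H\"older Decay at the Boundary}
By \eqref{system}, the mean value formula, and the subharmonicity of $g+C|x|^2$,
\begin{equation}\label{mean}
\sup_{B_{r/2}(y)}g\le C\int_0^r\frac{\nu(B_t(y))}{t^{d-1}}\,dt+Cr^2\qquad\text{for }y\in R,\ B_r(y)\subset B.
\end{equation}
Let $B'$ be the ball concentric with $B$ of half the radius, and fix $\alpha:=1/5$.

\begin{Proposition}\label{prop:holder}
There is a set $N\subseteq B'$ such that $g(x)\le C_y|x-y|^\alpha$ near each $y\in(R\cap B')\setminus N$. If $d\ge4$, then $\dim_HN\le d-16/5$. If $d\le3$, then $N=\emptyset$ and $g\in C^\alpha_{loc}(B')$.
\end{Proposition}

\begin{proof}
Take $\xi\in C_c^\infty(B;[0,1])$ equal to $1$ near $\overline{B'}$, and an open set $O\subset\{\xi=1\}$. Let $\mathcal H$ consist of the functions in $H^1_0(B)$ that vanish a.e.\ on $R\setminus O$. Let $\sigma\in\mathcal H$ solve $a(\sigma,w)=\int\xi w\,d\nu$ for all $w\in\mathcal H$.

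By Lemma~\ref{lem:ideal} and \eqref{S}, $\|\sigma\|_{L^2}^2\le C\int_O\sigma$. Hence $\|\sigma\|_{L^2}\le C|O|^{1/2}$. Next, $0\le\xi g\in\mathcal H$, so
\[
0\le a(\sigma,\xi g)=\int\sigma\,(\xi\chi-2\nabla\xi\cdot\nabla g-g\Delta\xi)-\int\xi\sigma\,d\nu.
\]
It follows that $a(\sigma,\sigma)=\int\xi\sigma\,d\nu\le C|O|^{1/2}$. For $\zeta\in C_c^\infty(O)$ we conclude that
\begin{equation}\label{Hminus}
\Big(\int\zeta\,d\nu\Big)^2=a(\sigma,\zeta)^2\le C|O|^{1/2}a(\zeta,\zeta).
\end{equation}

For small $r$, let $N_r:=\{y\in B':\nu(B_r(y))\ge r^{d-2+\alpha}\}$. Suppose $y_1,\dots,y_n\in N_r$ and the balls $B_{2r}(y_i)$ are disjoint. Let $O$ be their union, and let $\zeta$ be a sum of standard cutoffs equal to $1$ on the $B_r(y_i)$. Then \eqref{Hminus} reads
\[
(nr^{d-2+\alpha})^2\le C(nr^d)^{1/2}\,nr^{d-2},\qquad\text{that is,}\qquad n\le Cr^{16/5-d}.
\]
So $N_r$ is covered by at most $Cr^{16/5-d}$ balls of radius $4r$. The set $N:=\limsup_jN_{2^{-j}}$ has the stated dimension, and \eqref{mean} gives the decay off $N$. If $d\le3$, then $N_r=\emptyset$ for small $r$. The resulting uniform bound $\nu(B_r(y))\le Cr^{d-2+\alpha}$ implies $g\in C^\alpha_{loc}(B')$.
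\end{proof}

\section{Regularity of the Optimal Equilibrium}\label{sec:reg}

\subsection{Two Types of Boundary Points}
Consider a point of $(R\cap B')\setminus N$ that is not interior to $R$. Move it to the origin, and divide $u,g,h,\chi,\nu$ by $h(0)>0$. Then
\begin{equation}\label{F}
g\le C|x|^\alpha,\qquad|F-1|\le C|x|^\alpha.
\end{equation}
Since $\Delta u=0$ a.e.\ on $Z$, we have $Z=R$ a.e.\ near $0$. Therefore $\Delta u=F1_{\{u>0\}}$ there. As $g$ is the limit of its averages, the interior of $Z$ is locally contained in $R$. In particular, $0\in\partial\{u>0\}$. Finally, $Kg<\chi$ near $0$, so $g$ is positive and superharmonic off $Z$ near $0$.

The next two lemmas are proved in Appendices~\ref{app:A} and \ref{app:B}.

\begin{Lemma}\label{lem:blowup}
We have $u\le C|x|^2$ and $|\nabla u|\le C|x|$. Moreover, for some unit vector $e$, one of the following holds.
\begin{itemize}
\item[(a)] $r^{-2}u(rx)\to\frac12((x\cdot e)^+)^2$ locally uniformly along a sequence $r\to0$.
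\item[(b)] $r^{-2}u(rx)\to p(x):=\frac12(x\cdot e)^2$ in $C^1_{loc}$ as $r\to0$.
\end{itemize}
In case (b), for every quadratic form $p'\ge0$ with $\Delta p'=1$, the function
\begin{equation}\label{monneau}
r\mapsto r^{-d-3}\int_{\partial B_r}(u-p')^2+Cr^\alpha
\end{equation}
is nondecreasing for small $r$.
\end{Lemma}

\begin{Lemma}\label{lem:regular}
In case (a), $R$ coincides near $0$ with the closed region on one side of a $C^\infty$ hypersurface.
\end{Lemma}

In case (b), we call the origin a {\it pinch point}.

\subsection{Pinch Points}\label{sec:pinch}
Let $0$ be a pinch point, and rotate so that $e=e_d$. Write $x=(x',x_d)$, $\Pi:=\{x_d=0\}$, and $w:=u-\frac12x_d^2$. Then $w=u\ge0$ on $\Pi$. By \eqref{system}, for some linear function $\ell$,
\begin{equation}\label{w}
\Delta w=\ell-g-h1_R+O(|x|^2).
\end{equation}
We will test \eqref{w} and the equation for $g$ against two functions, chosen so that the main terms all have the same sign.

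Let $\Gamma(x):=|x|^{2-d}/(d-2)$, or $-\log|x|$ if $d=2$. Thus $\partial_d\Gamma=-x_d|x|^{-d}$. Fix $\eps>0$. For $x_d\ge0$, define
\begin{gather*}
\psi_j(x):=\int_0^\eps\frac{(\eps-t)^2}2\,\partial_d^j\Gamma(x+te_d)\,dt,\qquad\vartheta(x):=\Gamma(x)-\Gamma(x+\eps e_d)\ge0,\\
\psi:=\psi_3,\qquad\Psi:=\tfrac12x_d\psi_2+\tfrac1{24}\eps^2\vartheta.
\end{gather*}
Extend $\psi$ and $\Psi$ evenly in $x_d$. Off $\Pi$ we have $\Delta\psi=0$ and $\Delta\Psi=\psi$. Directly from the definitions,
\begin{equation}\label{size}
|\psi|+|x||\nabla\psi|\le C\eps^2|x|^{-d}\min(1,\eps/|x|),\qquad|\Psi|+|x||\nabla\Psi|\le C\eps^3|x|^{1-d}.
\end{equation}
For fixed $\eps$, we also have $|\Psi|+|x||\nabla\Psi|=O(|x|^{2-d}\log(1/|x|))$ as $x\to0$. On $\Pi$, the symbol $\partial_d$ denotes the derivative from above.

\begin{Lemma}\label{lem:signs}
There are $\theta_0,c,C>0$, depending only on $d$, such that the following hold for $x\ne0$. Here $\mathcal C:=\{|x_d|\le\theta_0|x|\}$.
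\begin{itemize}
\item[(i)] On $\Pi$, $\partial_d\psi>0>\partial_d\Psi$. On $\Pi\setminus B_\eps$, $\partial_d\psi\ge c\eps^3|x|^{-d-2}$ and $-\partial_d\Psi\ge c\eps^3|x|^{-d}$.
\item[(ii)] On $\mathcal C$, $\psi\ge0$. On $\mathcal C\cap B_\eps$, $\psi\ge c\eps^{2-d}$ and $\Psi\ge c\eps^{4-d}$.
\item[(iii)] $\Psi\ge-C\eps^3|x_d||x|^{-d}$.
\end{itemize}
\end{Lemma}

\begin{proof}
By scaling and symmetry, take $\eps=1$ and $x_d\ge0$. Taylor's formula gives
\[
\psi=\Gamma(x+e_d)-\Gamma-\partial_d\Gamma-\tfrac12\partial_d^2\Gamma,\qquad\psi_2=\tfrac12x_d|x|^{-d}-\int_0^1\big(\Gamma(x)-\Gamma(x+te_d)\big)dt.
\]
On $\Pi$, put $A:=(|x|^2+1)^{-d/2}$. There $\partial_d\psi=|x|^{-d}-A$ and $\partial_d\vartheta=A$. Also $\Gamma(x)-\Gamma(x+te_d)\ge t^2A/2$ for $t\le1$, so $\psi_2\le-A/6$. Hence $\partial_d\Psi\le-A/24$, which proves (i).

On $\Pi$, $\psi=\int_0^1t\big(|x|^{-d}-(|x|^2+t^2)^{-d/2}\big)dt>0$. As $x\to0$,
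\[
\psi=\tfrac12\big(|x|^{-d}-d\,x_d^2|x|^{-d-2}\big)+O(|x|^{1-d}).
\]
As $|x|\to\infty$, $\partial_d\psi=\frac16\partial_d^4\Gamma+O(|x|^{-d-3})$, and $\partial_d^4\Gamma=3d|x|^{-d-2}$ on $\Pi$. So for large $|x|$, $\psi$ increases with $x_d$ inside a thin cone. These facts, and continuity on the intermediate annulus, prove the claims on $\psi$ in (ii).

If $\theta_0\le1/24$, the bound $\psi_2\ge-\vartheta$ gives $\Psi\ge\vartheta/48\ge c$ on $\mathcal C\cap B_1$. Finally, (iii) follows from $\vartheta\ge0$ and $|\psi_2|\le C|x|^{-d}$.
\end{proof}

We will decrease $\theta_0$ once more, depending only on $d$. By Lemma~\ref{lem:blowup}(b), there is a small $r_0>0$ with
\begin{equation}\label{cone}
Z\cap B_{r_0}\subset\mathcal C,\qquad h\ge\tfrac12\ \text{ on }B_{r_0}.
\end{equation}

\begin{Proposition}\label{prop:thin}
There are $\beta,C>0$ such that, for $r\le r_0/4$ and $x\in B_{r_0/4}$,
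\begin{gather}
|R\cap B_r|\le Cr^{d+1},\qquad g(x)\le C|x|,\qquad|x_d|\le C|x|^{1+\beta}\ \text{ if }x\in Z,\label{thin}\\
\int_{\Pi\cap B_{r_0/2}}\big(u|x|^{-d-2}+g|x|^{-d}\big)\,dx'\le C.\label{plane}
\end{gather}
The constant $C$ depends on the pinch point only through $r_0$, $h(0)$, and the constant in \eqref{F}.
\end{Proposition}

\begin{proof}
Let $\xi\in C_c^\infty(B_{r_0};[0,1])$ be radial and equal to $1$ on $B_{r_0/2}$. Let $\eps\le r_0/2$. Test \eqref{w} with $\xi\psi$. The term with $\ell$ vanishes, since $\xi\psi$ is even. By \eqref{size}, the terms with $O(|x|^2)$ or with derivatives of $\xi$ are $O(\eps^3)$. Therefore
\[
-\int_R\xi h\psi-\int\xi g\psi=2\int_\Pi\xi u\,\partial_d\psi+O(\eps^3).
\]
In the same way, testing $\Delta g=\nu+O(1)$ with $\xi\Psi$ gives
\[
\int\xi\Psi\,d\nu=\int\xi g\psi+2\int_\Pi\xi g\,\partial_d\Psi+O(\eps^3).
\]
To justify these identities, first cut off the test functions radially in $B_\varrho$. The extra terms vanish as $\varrho\to0$, because $w=o(|x|^2)$ and $g=O(|x|^\alpha)$. The integrals over $R$, over $\Pi$, and against $\nu$ converge monotonically near $0$, by Lemma~\ref{lem:signs}. Eliminating $\int\xi g\psi$, we obtain
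\[
\int_R\xi h\psi+\int\xi\Psi\,d\nu+2\int_\Pi\xi\big(u\,\partial_d\psi-g\,\partial_d\Psi\big)=O(\eps^3).
\]
Set
\[
z(\eps):=\frac{|R\cap B_\eps|}{\eps^{d+1}}+\frac{\nu(B_\eps)}{\eps^{d-1}}+\int_{\Pi\cap B_{r_0/2}\setminus B_\eps}\Big(\frac u{|x|^{d+2}}+\frac g{|x|^d}\Big)dx'.
\]
Both $R$ and $\operatorname{supp}\nu$ lie in $Z$. So Lemma~\ref{lem:signs} and \eqref{cone} give
\[
z(\eps)\le C+C_d\int_{B_{r_0}\setminus B_\eps}|x_d||x|^{-d}\,d\nu,
\]
where $C_d$ denotes a constant depending only on $d$. Let $r_j:=2^{-j}r_0$, and let $t_j\le\theta_0$ be the supremum of $|x_d|/|x|$ on $Z\cap B_{r_j}\setminus\{0\}$. Summing over dyadic annuli,
\begin{equation}\label{gronwall}
z(r_n)\le C+C_d\sum_{j<n}t_jz(r_j),\qquad\text{so}\qquad z(r_n)\le C\prod_{j<n}(1+C_dt_j).
\end{equation}

Choose $\theta_0$ with $1+C_d\theta_0\le2^{1/4}$. Then $z(r)\le Cr^{-1/4}$. By \eqref{mean}, $g\le C|x|^{3/4}$, and \eqref{w} gives $\int_{B_r}|\Delta w|\le Cr^{d+3/4}$. The pointwise Schauder estimate now yields a polynomial $p_2$ of degree at most two with
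\[
\int_{B_r}|w-p_2|\le Cr^{d+2+3/4}.
\]
(To see this, represent $w$ by the Newtonian kernel minus its second-order Taylor polynomial.) Since $w=o(|x|^2)$, we have $p_2=0$.

The function $w$ is $Cr$-Lipschitz on $B_r$, so interpolation gives $|w|\le C|x|^{2+2\beta}$ with $\beta:=\frac3{8(d+1)}$. On $Z$ we have $w=-\frac12x_d^2$, which proves the third bound in \eqref{thin}. In particular $\sum_jt_j\le C$, and \eqref{gronwall} shows that $z$ is bounded. Together with \eqref{mean}, this gives the remaining claims.
\end{proof}

Define the rescaled measures $m_r(A):=r^{-d-1}|R\cap rA|$.

\begin{Proposition}\label{prop:rank}
Every sequence $r\to0$ has a subsequence along which $m_r$ converges vaguely to a measure $Q(x')\,dx'$ on $\Pi$. Here $Q$ is a nonnegative quadratic form of rank at least two.
\end{Proposition}

\begin{proof}
{\it Step 1: Limits.} By \eqref{thin}, along a subsequence $m_r\to m$, where $m$ is carried by $\Pi$ and $m(B_\varrho)\le C\varrho^{d+1}$ for all $\varrho$.

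The functions $g_r(x):=g(rx)/r$ satisfy $0\le g_r\le C|x|$ and $\Delta g_r\ge-Cr$, so they are bounded in $H^1_{loc}$. Along a further subsequence they converge to some $g_0$, weakly in $H^1_{loc}$ and locally uniformly off $\Pi$. The limit is harmonic off $\Pi$, and by \eqref{plane} it has zero trace on $\Pi$. Reflection and Liouville's theorem give
\[
g_0=c_+x_d^++c_-x_d^-.
\]
Near $0$, $g$ is positive and superharmonic in the $C^{1,\beta}$ domains $\{\pm x_d>C|x|^{1+\beta}\}$. Hopf's lemma for such domains gives $c_\pm>0$.

{\it Step 2: The limit measure is a quadratic form.} For $\varphi\in C_c^\infty(\Pi)$, let $\Pc\varphi$ be its Poisson extension to both half-spaces. Let $\partial^3$ be any third-order derivative in $x'$, and put $\zeta:=\Pc\partial^3\varphi=\partial^3\Pc\varphi$. Then
\[
|\zeta|+(1+|x|)|\nabla\zeta|\le C(1+|x|)^{-d-2}.
\]
Test \eqref{w} with $r^{-d-1}\xi(x)\zeta(x/r)$. The terms with derivatives of $\xi$ or with $O(|x|^2)$ are $O(r\log(1/r))$. The term on $\Pi$ is bounded by
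\[
C\int_{\Pi\cap B_{r_0}}u|x|^{-d-2}\min(|x|/r,\ r/|x|)\,dx',
\]
which tends to $0$ by \eqref{plane}. The tails of the other terms are controlled by \eqref{thin}. In the limit,
\[
\int\partial^3\varphi\,dm=\int_{\R^d}\zeta\,(\ell-g_0)\,dx=0.
\]
The last equality holds because $\ell-g_0$ is affine in $x'$. Thus $m$ has a polynomial density $Q\ge0$ of degree at most two. The bound on $m(B_\varrho)$ gives $Q(0)=0$, so $Q$ is a quadratic form.

{\it Step 3: Stability in the limit.} Let $0\le\varphi\in C_c^\infty(\Pi)$. On $\Pi$ we have $|\partial_d\Pc\varphi|\le C_d\|\varphi\|_{C^2}$. Assume that $C_d\|\varphi\|_{C^2}\le\min(c_+,c_-)$. Then for $t>0$, the function $S:=g_0+\Pc\varphi-t$ is subharmonic on $\R^d$.

Choose $M$ with $\Pc\varphi<t/2$ off $B_M$. For small $r$ we have $S<g_r$ on $B_{2M}\setminus B_M$. Indeed, $S<0$ near $\Pi$ there, and $g_r\to g_0$ uniformly away from $\Pi$. Put
\[
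\sigma_r:=(S-g_r)^+1_{B_{2M}},\qquad\sigma(x):=r\sigma_r(x/r).
\]
In $B_{2Mr}$, $g+\sigma$ is the maximum of $g$ and $rS(\cdot/r)$. For small $r$, both are subsolutions of $(K-\Delta)v=\chi$, because $\chi\ge c$. Hence so is $g+\sigma$, which means that $\sigma\in\Kc$.

Now \eqref{S} becomes $\int\sigma_r^2\le C\int_{B_M}S^+\,dm_r$. Letting $r\to0$ and then $t\to0$, we get
\begin{equation}\label{Slimit}
\int_{\R^d}(\Pc\varphi)^2\le C\int_\Pi\varphi\,Q\,dx',
\end{equation}
with $C$ independent of $\varphi$.

{\it Step 4: The rank.} Suppose $Q$ has rank at most one. After a rotation, $Q\le Cx_1^2$. Write $x'=(x_1,x'')$, where $x''$ is absent if $d=2$. For $\Lambda\ge2$, take
\[
\varphi:=a_0\,\varphi_1(x_1)\,\varphi_2(x''/\Lambda).
\]
Here $\varphi_1,\varphi_2$ are fixed cutoffs equal to $1$ on the balls of radius $2$. The constant $a_0>0$ is small enough for Step 3 and does not depend on $\Lambda$. The Poisson formula gives
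\[
\Pc\varphi\ge\frac c{x_d}\qquad\text{for }1\le x_d\le\Lambda,\ |x_1|\le x_d,\ |x''|\le\Lambda.
\]
So the left side of \eqref{Slimit} is at least $c\Lambda^{d-2}\log\Lambda$, while the right side is at most $C\Lambda^{d-2}$. This is a contradiction for large $\Lambda$.
\end{proof}

\subsection{The Main Result}
Call $x\in R_\star$ a {\it smooth boundary point} if, near $x$, $R_\star$ is the closed region on one side of a $C^\infty$ hypersurface through $x$. The {\it singular set} $\Sigma$ consists of the points of $R_\star\cap\Oc$ that are neither interior points nor smooth boundary points.

\begin{Theorem}\label{thm:main}
Let $X$ be a nondegenerate Brownian motion with constant drift in $\R^d$, and let $f\ge0$ be bounded and continuous. Suppose Assumptions~\ref{asm:delta} and \ref{asm:f} hold. Then the smallest equilibrium $R_\star$, which is optimal, has the following properties.
\begin{itemize}
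\item[(i)] If $d=2$, then $R_\star\cap\Oc$ is closed in $\Oc$ and $\Sigma=\emptyset$.
\item[(ii)] If $d=3$, then $R_\star\cap\Oc$ is closed in $\Oc$ and $\Sigma$ is locally finite in $\Oc$.
\item[(iii)] If $d\ge3$, then $\dim_H\Sigma\le d-3$.
\end{itemize}
\end{Theorem}

\begin{proof}
Countably many balls $B'$ as in Section~\ref{sec:stable} cover $\Oc$, so we work in one of them. By Lemmas~\ref{lem:blowup} and \ref{lem:regular}, each point of $\Sigma\cap B'$ lies in $N$ or is a pinch point. If $d\le3$, Proposition~\ref{prop:holder} shows that $N=\emptyset$ and that $R=\{g=0\}$ is closed in $B'$.

(i) A quadratic form on a line has rank at most one. By Proposition~\ref{prop:rank}, there are no pinch points.

(iii) Let $\Sigma_j$ be the set of pinch points $y$ with $|R\cap B_r(y)|\le jr^{d+1}$ for all $r\le1/j$. By Proposition~\ref{prop:thin}, these sets cover all pinch points. Suppose that $0\in\Sigma_j$ and $r_n\to0$. Pass to a subsequence along which $m_{r_n}\to Q\,dx'$.

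If $y_n\in\Sigma_j$ and $y_n/r_n\to y$, then $y\in\Pi$ by \eqref{thin}. Also $\int_{\Pi\cap B_\varrho(y)}Q\le C\varrho^{d+1}$ for all $\varrho>0$. Hence $y$ lies in $\{Q=0\}$, a subspace of dimension at most $d-3$.

It follows that, for each $t>0$ and all small $r$, the set $\Sigma_j\cap B_r$ lies within $tr$ of some $(d-3)$-dimensional subspace. A set with this property at each of its points has Hausdorff dimension at most $d-3$; see \cite[Section 7]{FROS}. The bound on $N$ in Proposition~\ref{prop:holder} completes the proof of (iii).

(ii) Let $0$ be a pinch point with blow-up $p$. Since $g\in C^\alpha_{loc}$, the constants in \eqref{F} and \eqref{monneau} are uniform over nearby pinch points $y$. Fix a small $r_0$. By continuity, the quantity \eqref{monneau}, centered at $y$ with $p'=p$, is small at $r=r_0$ when $y$ is close to $0$. By monotonicity, it is small for all $r\le r_0$.

So the blow-up at $y$ is close to $p$, and all rescalings of $u$ at $y$ below scale $r_0$ are close to that blow-up. The gradient bound makes this closeness uniform. Thus \eqref{cone} holds at all these points with the same $r_0$. By Proposition~\ref{prop:thin}, they all belong to one $\Sigma_j$.

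If pinch points $y_n\ne0$ converged to $0$, the proof of (iii) with $r_n=|y_n|$ would give a unit vector in $\{Q=0\}$. But this subspace is $\{0\}$ when $d=3$. So $\Sigma$ is discrete. It is also closed in $\Oc$, and hence locally finite.
\end{proof}

\begin{Remark}
The set $\Sigma$ is polar. So if the agent starts outside $R_\star$ and stops in $\Oc$, the stopping position is a.s.\ a smooth boundary point. If $d\le3$ and $\Oc=\R^d$, then $R_\star$ is closed. It then belongs to the class considered in \cite{HW}, and equals the equilibrium of \cite[Theorem 4.1]{HW}.
\end{Remark}

\subsection{An Illustration of the Use of Theorem~\ref{thm:main}}
Let $X$ be the vector of log-prices in a nondegenerate Black--Scholes model with mean returns $\mu_i$. Take $\delta(t)=1/(1+\beta t)$ and the basket put $f(x)=(1-\sum_ie^{x_i})^+$. On $\Oc:=\{f>0\}$,
\[
h=\lambda-\sum_i(\lambda-\mu_i)e^{x_i}.
\]
If $\nabla h=0$ at a point, then $h=\lambda>0$ there. So Assumption~\ref{asm:f} holds. By \eqref{classical}, $V>0$ everywhere, so $\overline{R_\star}\subseteq\{V=f\}\subset\Oc$. The theorem therefore describes the whole exercise region. For two assets it is closed with $C^\infty$ boundary, whatever the drifts and the nondegenerate covariance.

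\section{An Example with a Singular Set of Dimension $d-3$}\label{sec:eg}
Take $L=\Delta$ and $\delta(t)=e^{-t}\cosh(\eps t)$, with $\eps>0$ small. This is a mixture of two exponentials, with $\lambda=1$ and $\gamma'+\gamma=\eps^2\delta$. Put $A:=1-\Delta$.

Consider the two tangent annuli $D^\pm:=\{\frac12<|x\mp e_d|<1\}$, and let $D:=D^+\cup D^-$. Let $S$ be the union of the two outer spheres. Let $\Xi$ be the complement of the two open unit balls. On each annulus, choose radial functions $V,g$ with
\[
AV=g,\qquad Ag=\eps^2V,\qquad g=0\text{ on }\partial D,\qquad V=1\text{ and }\nabla V=0\text{ on }S.
\]
They exist for small $\eps$, by perturbation from $\eps=0$. Moreover $|g|+|\nabla g|\le C\eps^2$ and $\Delta V>0$, so $V$ decreases strictly with the radius. Extend $V$ continuously by constants, and $g$ by zero.

Choose a continuous $f\ge1$ with $f=V$ off $D$ and $f<V$ on $D$. We also take $f$ smooth on $\overline{D^\pm}$ and equal to $1$ near $S$. The functions $V\pm g/\eps$ are annihilated by $1\mp\eps-\Delta$ in $D$, and equal $f$ on $\partial D$. Hence $V=V_D$ and $g=g_D$, and $D$ is sustainable. Near the origin $f=h=1$, so Assumption~\ref{asm:f} holds there.

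\begin{Proposition}\label{prop:eg}
If $d=3$ and $\eps$ is small, then $R_\star=D^c$. In particular, $0\in\Sigma$. For $d>3$ and the payoff $f(x_1,x_2,x_3)$, the singular set contains $\{0\}\times\R^{d-3}$.
\end{Proposition}

\begin{proof}
Let $d=3$. Write $V_\star$, $g_\star$, $\nu_\star$ for the objects attached to $D_\star\supseteq D$. By \eqref{mono},
\[
v:=V_\star-V\ge0,\qquad s:=\eps^{-2}(g_\star-g)\ge0.
\]
Both vanish on $R_\star$. This set contains the closed inner balls, where $f$ is maximal. Constants below do not depend on $\eps$.

{\it Step 1: A reverse inequality.} Since $g_\star=\eps^2G^1_{D_\star}V_\star$, we have $s\le C$. In $\Xi$, Proposition~\ref{prop:pde} then gives $\Delta(V_\star-1)\ge\frac121_{D_\star}$. Also $V_\star\to1$ at infinity, uniformly in $\eps$. By the nondegeneracy property of the obstacle problem, $v$ and $s$ vanish outside a fixed ball.

Outside the inner balls, $Av=\eps^2s-1_{\Xi\setminus R_\star}$. In all of $\R^3$,
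\begin{equation}\label{As}
As=v+\eps^{-2}(\nu-\nu_\star),\qquad0\le\nu:=\eps^2V-Ag\le C\eps^2(dx+dS|_{\partial D}).
\end{equation}
Test the equation for $v$ with $s$, and \eqref{As} with $v$. The two left sides agree. The second is nonnegative, since $v=0$ on $\operatorname{supp}\nu_\star$. Then test the equation for $v$ with $v$ itself. With $T:=\int s^2$, we obtain
\begin{equation}\label{reverse}
\int_\Xi s\le\eps^2T,\qquad\|v\|_{L^2}\le\eps^2T^{1/2}.
\end{equation}

{\it Step 2: Bounds for $T$.} Suppose $T>0$. By \eqref{As}, $s(x)$ exceeds its average over $B_r(x)$ by at most $Cr$, for $r\le1$. Fix a large constant $M$ and put $l:=\|s\|/M\le1$. Taking $r=l$ near a maximum of $s$ gives
\begin{equation}\label{l5}
l^5\le CT.
\end{equation}
Let $\omega:=(|x|^2+l^2)^{1/2}$ and $I:=\int_S\omega s^2$.

On each annulus, solve $-\Delta z=s$ with zero boundary values. The trace Hardy inequality, valid in dimension three, gives
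\[
\int_{S\cap\partial D^\pm}\frac{|\nabla z|^2}{|x|}\le C\|z\|_{H^2(D^\pm)}^2\le C\int_{D^\pm}s^2.
\]
Since $-\Delta s\le v$ in $D$, Green's formula yields $\int_Ds^2\le CI+C\|v\|_{L^2}^2$. Also $\int_\Xi s^2\le C\int_\Xi s$. By \eqref{reverse}, for small $\eps$,
\begin{equation}\label{TI}
T\le CI.
\end{equation}

{\it Step 3: A bound for $I$.} Test \eqref{As} with $\omega s^2$. Since $s\Delta\omega\le3s/\omega\le3M$, we get
\[
\int\omega s|\nabla s|^2\le C(I+T)\le CI.
\]
For $y\in S$, the outer normal segment from $y$ of length $|y|^2/4$ lies in $\Xi$. With integrals taken along this segment,
\[
s(y)^2\le4|y|^{-2}\int s^2+2\int s|\nabla s|.
\]
Fix $t\in(0,1)$. Multiply by $\omega(y)$ and integrate over $S\cap\{|y|\ge tl\}$. There $\omega(y)\|s\|/|y|^2\le C_t$. The rest of $S$ contributes at most $Ct^2l^5$ to $I$. Hence
\[
I\le Ct^2l^5+C_t\int_\Xi s+C\Big(\int_\Xi s\Big)^{1/2}I^{1/2}\le(Ct^2+C_t\eps)\,I,
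\]
by \eqref{reverse}, \eqref{l5}, and \eqref{TI}. Choosing first $t$ and then $\eps$ small gives $I=0$, which contradicts \eqref{TI}. So $s=0$, and $R_\star=\{g_\star=0\}=D^c$.

For $d>3$, the largest sustainable set is invariant under translations in $x_4,\dots,x_d$. It is therefore the product of the three-dimensional one with $\R^{d-3}$.
\end{proof}

\begin{Remark}
Take $d=2$ in the same construction. For $\eps=0$, the function $V$ is a $1$-excessive majorant of $f$ attained by $\tau_D$, so it is the classical value function. The optimal stopping region $\{V=f\}=D^c$ is pinched at the origin. Adding idle coordinates gives a singular set of dimension $d-2$. Thus all three parts of Theorem~\ref{thm:main} fail under exponential discounting.

For every small $\eps>0$, the planar set $D$ is still sustainable, and $V$ still satisfies smooth fit on $S$. But $R_\star\subseteq D^c$ has density zero at the origin. By Theorem~\ref{thm:main}(i), $D_\star$ must then contain a neighborhood of the origin. Even an arbitrarily small amount of time inconsistency opens a passage between the two annuli.
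\end{Remark}

\appendix
\section{Proof of Lemma~\ref{lem:blowup}}\label{app:A}
The growth bounds, and the nondegeneracy estimate $\sup_{B_r}u\ge cr^2$, hold whenever $F$ lies between two positive constants \cite{Caf98}. So the rescalings $r^{-2}u(r\cdot)$ are precompact in $C^1_{loc}$. By \eqref{F}, their limits are nonzero solutions of $\Delta u_0=1_{\{u_0>0\}}$. The Weiss energy \cite{Weiss}
\[
W(r):=r^{-d-2}\int_{B_r}(|\nabla u|^2+2u)-2r^{-d-3}\int_{\partial B_r}u^2
\]
satisfies
\[
W'(r)=2r^{-d-4}\int_{\partial B_r}(x\cdot\nabla u-2u)^2-2r^{-d-3}\int_{B_r}(x\cdot\nabla u-2u)(F-1).
\]
The last term is $O(r^{\alpha-1})$. Hence $W(0+)$ exists, $W(r)\ge W(0+)-Cr^\alpha$, and all limits are homogeneous of degree two. By \cite{Caf98}, each limit is either of the form in (a) or a quadratic form $p\ge0$ with $\Delta p=1$.

Suppose (a) fails. All such quadratic forms have the same energy, which is then $W(0+)$. For $w=u-p'$, the computation of Monneau \cite{Monneau} gives
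\[
\frac d{dr}\Big(r^{-d-3}\int_{\partial B_r}w^2\Big)=\frac2r\big(W(r)-W(0+)\big)+2r^{-d-3}\int_{B_r}w\Delta w.
\]
Here $w\Delta w=p'1_Z+w(F-1)1_{\{u>0\}}\ge-C|x|^{2+\alpha}$. This proves that \eqref{monneau} is nondecreasing. Taking $p'$ to be one limit $p$ shows that the limit is unique.

It remains to show that $p$ has rank one. Otherwise $\{p=0\}$ lies in a subspace $Y$ of dimension $d-2$. For each $t\in(0,1)$, the closed cone $\{\operatorname{dist}(x,Y)\ge t|x|\}$ then meets $Z$, within a small ball, only at $0$. On the rest of this truncated cone, $g$ is continuous, positive, and superharmonic.

If $d=2$, the cone is the whole plane, and the minimum principle in a punctured disc contradicts \eqref{F}. If $d\ge3$, then $g$ dominates a multiple of the positive homogeneous harmonic function that vanishes on the boundary of the cone. The degree of that function tends to $0$ with $t$, because $Y\cap\partial B_1$ has zero capacity in the sphere. For small $t$ this again contradicts \eqref{F}. \qed

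\section{Proof of Lemma~\ref{lem:regular}}\label{app:B}
We first show that $g$ is H\"older continuous near $0$. Say that $v$ is $t$-flat if it is uniformly within $t$, on $B_1$, of some function $\frac12((x\cdot e)^+)^2$.

Caffarelli's theorem \cite{Caf98} has the following consequence. For each small $t$ there is $\varrho\in(0,\frac14)$ such that, if $v\ge0$ is a $t$-flat solution of $\Delta v=1_{\{v>0\}}$ and $y\in\partial\{v>0\}\cap\overline{B_{1/2}}$, then $\varrho^{-2}v(y+\varrho\,\cdot)$ is $t/2$-flat. By compactness and nondegeneracy, this rescaling is still $t$-flat if the equation is $\Delta v=F1_{\{v>0\}}$ with $\|F-1\|$ small enough.

By (a) and \eqref{F}, we can iterate this statement at every $y\in\partial\{u>0\}$ near $0$. By nondegeneracy, $Z\cap B_r(y)$ then contains a ball of radius $cr$ for all small $r$. On that ball $g=0$. Since $\Delta g\ge-C$, the mean value inequality gives
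\[
\sup_{B_r(y)}g\le(1-c')\sup_{B_{3r}(y)}g+Cr^2.
\]
So $g$ decays at a uniform H\"older rate at all these points. It vanishes in the interior of $Z$, and has bounded Laplacian in $\{u>0\}$. Hence $g$ is H\"older continuous and $R=Z$ near $0$.

Now $F$ is H\"older continuous and positive. In this setting, the free boundary is a $C^{1,\alpha'}$ hypersurface, for some $\alpha'\in(0,1)$, near any point of type (a) \cite{Caf77,Blank}.

For higher regularity, return to the original variables and let $v_j(x):=\E^x[\delta^{(j)}(\tau_D)f(X_{\tau_D})]$. As in \eqref{rep}, these bounded functions satisfy, near $0$,
\[
Lv_j=-v_{j+1}\ \text{ in }D,\qquad v_j=\delta^{(j)}(0)f\ \text{ on }\partial D.
\]
Suppose $\partial D$ is $C^{n,\alpha'}$ with $n\ge1$. By Schauder estimates, all $v_j$ are $C^{n,\alpha'}$ up to the boundary. So is $F$, because $V=v_0$ and $g=v_1+\lambda v_0$.

The first derivatives of $u$ vanish on $\partial D$ and have bounded Laplacian in $D$. So $u$ is $C^2$ up to the boundary. Under these conditions, the theorem of Kinderlehrer and Nirenberg \cite{KN} (see also \cite[Chapter 2, Section 1]{Friedman}) states that $\partial D$ is $C^{n+1,\alpha'}$. By induction, $\partial D$ is $C^\infty$ near $0$. \qed

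\end{document}
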